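# The Limits of Black-Box Variational Inference: a Trade-off between Depth and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

In variational inference (VI), a factorized approximation of a correlated target can match at most one of three measures of uncertainty: the marginal variances, the marginal precisions, or the generalized variance. One might hope that a richer family, or a better divergence, would recover the measure of interest. We show that in the worst case neither does.

We consider every objective that can be estimated from $k$ sequential rounds of evaluations of an unnormalized target on $\mathbb R^n$. Our first result is an *impossibility theorem*: some approximation is essentially optimal for two well-conditioned log-concave targets at once, and their marginals can be prescribed almost arbitrarily. For fixed $k$, this holds even with $\exp(n^{c})$ variational parameters and evaluations. With polynomial resources, it holds up to $k$ of order $\log n/\log\log n$.

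Our second result gives the best possible accuracy, up to logarithmic factors for fixed $k$, when the Hessian of $-\log p$ is within $\delta$ of the identity and $\delta^k\sqrt n$ is large. The error is $\delta^{k+1}\sqrt n$ for the mean and $\delta^{k+1}n$ for the entropy, and the variances cannot be estimated better than by a constant guess. In particular, factorized Gaussian VI with the reverse Kullback-Leibler divergence is minimax optimal among all one-round methods.

## 1. Introduction

VI replaces an intractable distribution $p$ on $\mathbb R^n$ by a member of a tractable family $\{q_\theta:\theta\in\Theta\}$. The member is selected by an optimization,
$$
\theta^*\in\operatorname*{argmin}_{\theta\in\Theta}D(q_\theta,p),
$$
and its statistics are then reported in place of those of $p$. The practitioner makes two choices, the family and the objective, and would like to make them so that the reported uncertainty is correct.

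Margossian, Pillaud-Vivien and Saul (2025) studied these choices for factorized families. With $\Sigma$ the covariance of $p$, they considered

1. the marginal variances $\Sigma_{ii}$,
2. the marginal precisions $\Sigma^{-1}_{ii}$, and
3. the generalized variance $|\Sigma|$, which for a Gaussian determines the entropy $\mathcal H(p)$.

They proved that a factorized approximation matches at most one of these when $\Sigma$ is not diagonal. For Gaussian targets they also identified a divergence that matches each one.

Two of those divergences are hard to use. The variances are matched by $\mathrm{KL}(p\|q)$, which is an expectation under $p$. The entropy is matched by an $\alpha$-divergence whose order depends on $p$. Their paper closes by asking for a usable divergence that estimates the entropy, and by anticipating impossibility theorems for richer families.

We address both questions. What makes an objective usable in black-box VI is that it can be estimated by evaluating the target at a batch of points. We take this as a definition. We allow $k$ successive batches and call $k$ the *depth* of the objective. Most objectives in use have depth one.

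Our first main result is an impossibility theorem for all objectives of small depth. It restricts the family only through the number of bits in $\theta$. It shows that *none* of the three measures can be guaranteed, even for smooth and strongly log-concave targets.

Our second main result identifies what does improve the guarantees. Each additional round gains one factor of the distance $\delta$ from Gaussianity. Enlarging the family or changing the divergence gains at most logarithmic factors (Table 1).

| Statistic | Best error at depth $k$ | Factorized Gaussian VI, reverse KL |
|---|---|---|
| Mean | $\delta^{k+1}\sqrt n$ | $\delta^2\sqrt n$ |
| Marginal variance or precision | $\delta$, as for a constant guess | $\delta$ |
| Log generalized variance, entropy | $\delta^{k+1}n$ | $\delta^2n$ |

*Table 1: Worst-case errors, up to logarithmic factors, over targets with $\|\nabla^2\log p+I\|\le\delta$. The depth is fixed, resources are polynomial, and $\delta^k\sqrt n$ exceeds a power of $\log n$.*

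*Outline.* Section 2 states the results and relates them to earlier work. Section 3 proves the impossibility theorem. Section 4 proves the trade-off in Table 1. Section 5 discusses consequences and limitations.

## 2. Summary of Contributions

### 2.1 Main Results

We specify a target $p\propto e^{-V}$ by its potential $V$. Let $\mathcal P_n(a_-,a_+)$ be the class of $V\in C^2(\mathbb R^n)$ with
$$
a_-I\preceq\nabla^2V\preceq a_+I,\qquad |\nabla V(0)|\le n,
$$
and write $\mathcal P_n(\delta)=\mathcal P_n(1-\delta,1+\delta)$. The last condition only keeps the mode in a bounded region.

> **Definition 1 (Black-box objective).** An objective of *depth* $k\ge1$ and integer *budget* $B\ge n$ consists of a set $\Theta$ of at most $2^B$ parameters and a randomized procedure. Given $\theta$, the procedure evaluates $V$, $\nabla V$ and $\nabla^2V$ exactly at no more than $B$ points. It does so in $k$ rounds, and the points of each round may depend on all earlier answers. It returns a loss $\ell$ with $\mathbb E\ell^2\le B^2$, for every $\theta$ and every target in the class.
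>
> The objective is $D(\theta,V)=\mathbb E\ell$. We call $\theta$ a *solution* for $V$ if
> $$D(\theta,V)\le\min_{\theta'}D(\theta',V)+1/B .$$

The budget bounds the number of bits in $\theta$, the batch size, the noise, and the inverse of the optimization tolerance. The optimizer is unrestricted and may know $V$ completely. The *worst-case error* for a statistic is the largest error of its reported value, over all targets and all of their solutions. The report may be any function of $\theta$, such as the corresponding statistic of $q_\theta$.

Subject to the moment bound, depth one includes the evidence lower bound, the reverse score-based divergence, kernel Stein discrepancies, and finite-sample importance-weighted and Rényi bounds. The family may consist of Gaussians, mixtures or normalizing flows. A method defined by a biased stochastic update is included by taking $\ell$ to be the inner product of two independent updates. Running Markov chain steps inside the loss increases the depth. Some moment bound is necessary, because importance sampling gives unbiased, but exponentially noisy, estimates of unnormalized expectations under $p$.

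> **Theorem 2 (Impossibility theorem).** Fix $\delta\in(0,1)$, $\varepsilon>0$, a dimension $r$, and any two targets $\pi_0,\pi_1\in\mathcal P_r(\delta)$. Let $n$ be large enough, and consider any objective on $\mathcal P_n(\delta)$ with
> $$k\log\log B\le\tfrac1{25}\log n .$$
> Then there are targets $p_0,p_1\in\mathcal P_n(\delta)$ and a single $\theta$ such that:
>
> 1. $\theta$ is a solution for both $p_0$ and $p_1$;
> 2. the marginal of $p_b$ on the first $r$ coordinates is within $\varepsilon$ of $\pi_b$, in total variation and in $2$-Wasserstein distance;
> 3. run at $\theta$, the procedure receives identical answers from the two targets, except with probability $1/B$.

Thus no nonconstant continuous statistic of a marginal can be recovered. This covers means, variances, quantiles and tail probabilities. At depth one, the budget may be as large as $\exp(n^{1/25})$.

> **Theorem 3 (Trade-off theorem).** Let $0<\delta\le\frac12$, let $n$ be large, and consider the class $\mathcal P_n(\delta)$.
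>
> 1. *(Lower bounds.)* Suppose that $\vartheta=\delta^k\sqrt n/(\log B)^{12k}\ge1$. Every objective of depth $k$ and budget $B$ has worst-case error at least
>    - $\delta\vartheta$ for the mean of the first coordinate,
>    - $(1-o(1))\,\delta/(1-\delta^2)$ for $\Sigma_{11}$, and $(1-o(1))\,\delta$ for $\Sigma^{-1}_{11}$,
>    - $\delta\vartheta\sqrt n$ for each of $\log|\Sigma|$ and $\mathcal H(p)$.
> 2. *(Upper bounds.)* For each $k\le n$ there is an objective of depth $k$ and budget $n^{O(1)}$ with worst-case error $O(\delta^{k+1}\sqrt n+1/n)$ for the mean vector and for every marginal variance and precision. Its error is $O(\delta^{k+1}n+1/\sqrt n)$ for $\log|\Sigma|$ and $\mathcal H(p)$.
> 3. *(Factorized VI.)* The factorized Gaussian that minimizes $\mathrm{KL}(q\|p)$ has error $O(\delta^2\sqrt n)$ for the mean, $O(\delta)$ for the marginal variances and precisions, and $O(\delta^2n)$ for $\log|\Sigma|$ and $\mathcal H(p)$.

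Every target in the class has $\Sigma_{11}\in[\frac1{1+\delta},\frac1{1-\delta}]$ and $\Sigma^{-1}_{11}\in[1-\delta,1+\delta]$. The lower bounds for these two quantities are therefore, asymptotically, the errors made by reporting the midpoint of the interval without looking at the target.

With polynomial budgets, the theorem locates the depth at which this changes. If $\delta=n^{-\alpha}$ with $0<\alpha<\frac12$, the constant guess can be beaten when $k>1/(2\alpha)$ and cannot be beaten when $k<1/(2\alpha)$. If $\delta$ is fixed, the required depth is between order $\log n/\log\log n$ and order $\log n$. Ill-conditioned targets need more.

> **Theorem 4 (Ill-conditioned targets).** For each $c_0\ge1$ there is $c>0$ such that the following holds for large $n$. Let $5\le\kappa\le n^{1/8}$, $B\le n^{c_0}$ and $k\le c\kappa^{1/4}$. For every objective of depth $k$ and budget $B$ on $\mathcal P_n(\frac12,\kappa)$, some $\theta$ is a solution for two targets whose first marginal variances differ by a factor of at least $c\kappa$.

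### 2.2 Related Work

The impossibility theorem of Margossian, Pillaud-Vivien and Saul (2025) concerns what a factorized family can represent. Ours concerns what an objective can select, so it applies even when the family contains a member with all the right statistics. Exact recovery of means and correlations is possible under symmetry assumptions (Margossian, Rankin and Saul, 2025; Marks et al., 2026).

Geffner and Domke (2021a) showed that standard unbiased gradients of $\alpha$-divergences have exponentially small signal-to-noise ratios. Geffner and Domke (2021b) and Dhaka et al. (2021) documented the failure of biased alternatives in high dimension. Those studies treat particular estimators. Park et al. (2026) bound the number of queries needed to minimize the reverse KL divergence over Gaussians. Our lower bounds hold when optimization is free.

The closest lower bounds concern sampling. Dogariu (2026) proves that $\Omega(\log n)$ rounds are needed at a fixed condition number. His targets conceal a few rotations, which a variational parameter could store. Zhou and Suzuki (2026) bound the total number of queries using gated Gaussian fields of high degree and a second-moment argument, and our targets share both features. Neither work gives the algorithm an input optimized for the target, and handling that input is the main difficulty here.

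Several ideas in our proofs come from elsewhere:

- Hiding information along a chain goes back to Nemirovski (1994). The flattened quadratic links follow Woodworth and Srebro (2016).
- The parameter $\theta$ plays the role of a non-interactive proof of proximity (Gur and Rothblum, 2018).
- Our treatment of $\theta$ is inspired by presampling (Unruh, 2007; Coretti et al., 2018) and by multi-instance arguments against advice (Chung et al., 2020).
- The upper bound uses Picard iteration of the Langevin diffusion (Shen and Lee, 2019; Anari et al., 2024).

## 3. Proof of Impossibility Theorem

We first restate the theorem in a quantitative form, from which all of our lower bounds follow. Write $\Lambda=\log B$.

> **Theorem 5 (Quantitative impossibility theorem).** There is an absolute constant $C$ with the following property for all large $n$. Let $r\le n/2$, $0<\gamma\le\lambda$, $2\gamma\le a_-\le1\le a_+$, and
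> $$
> 1+\lambda\le R\le\frac\gamma\lambda\cdot\frac{\sqrt n}{Ck^2\Lambda}\Big(1+\frac{Ck\Lambda}{\sqrt\lambda}\Big)^{-2k}.\tag{1}
> $$
> Let $\pi_b\propto e^{-W_b}$ on $\mathbb R^r$, for $b=0,1$. Assume that $W_b\in C^2$, $a_-I\preceq\nabla^2W_b\preceq a_+I$, $|\nabla W_0(0)|\le r$, and
> $$
> |W_1-W_0|\le\gamma R^2,\qquad|\nabla(W_1-W_0)|\le\gamma R.\tag{2}
> $$
> Consider any objective of depth $k$ and budget $B$ on $\mathcal P_n(a_--\gamma,\,a_++\gamma+\lambda)$. There are two targets $p_0,p_1$ in this class, and a parameter $\theta$, satisfying items 1 and 3 of Theorem 2. Moreover, for one density $\mu$ on $\mathbb R^{n-r}$ whose potential obeys the Hessian bounds of the class,
> $$
> \chi^2(p_b\,\|\,\pi_b\otimes\mu)\le B^{-20},\qquad b=0,1.\tag{3}
> $$

The idea is to split the variable as $(w,y)$. The law of $w$ is set by a label attached to $y$. The label is visible only where a chain of $k$ random fields is large. This region holds almost all the mass of the target, but an evaluation starting from an unexplored location advances one link per round.

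The parameter can describe some locations in advance, but these carry negligible mass. We therefore change the labels everywhere else without changing the objective at $\theta$. This may create a better parameter, so we repeat the step until the optimal value stops decreasing.

We use the following standard facts (Bakry et al., 2014). Suppose that the potential of $\pi$ on $\mathbb R^d$ has Hessian at least $aI$. Then:

- $\operatorname{Var}_\pi\varphi\le\mathbb E_\pi|\nabla\varphi|^2/a$, and the mean squared distance to the mode is at most $d/a$;
- a $1$-Lipschitz function falls $t$ below its mean with probability at most $e^{-at^2/2}$;
- $\frac a2\mathcal W_2^2(\pi',\pi)\le\mathrm{KL}(\pi'\|\pi)\le\frac1{2a}\mathbb E_{\pi'}|\nabla\log(\pi'/\pi)|^2$.

If the Hessian is also at most $a'I$, then the covariance lies between $I/a'$ and $I/a$.

*Parameters.* We choose large absolute constants $C_0,C_1,C_2,C_3,C$, in this order, and then take $n$ large. Put $m=n-r$ and
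$$
A=C_1\sqrt\Lambda,\quad L=C_2k^2\Lambda,\quad\rho=\sqrt{m/L},\quad\tau=7\sqrt\Lambda,\quad\beta=\frac{\lambda}{4A^2},\quad\Delta=\frac{\sqrt m}{100}.
$$
Let $\omega\in(0,1)$ solve $L\omega=\beta(1-\omega)^2$, and set
$$
R_j=\omega^j\,\frac{\gamma\rho}{8\beta A\sqrt k},\qquad j=0,\dots,k .
$$
The equation for $\omega$ gives $\omega\le\beta/L$ and $\omega^{-1/2}\le1+\sqrt{L/\beta}$. Together with (1), these imply
$$
C_3(1+\beta)\tau\le C_3AR\le R_k\le\rho,\qquad \beta R_0^2=\frac{\gamma^2\rho^2}{16\lambda k}\le\frac m{16}.\tag{4}
$$
In particular $\rho\ge1$, so $k\le L\le m$ and $\Lambda\le m/C_2$.

### 3.1 Random Fields

Let $f=(f_1,\dots,f_k)$ consist of independent centered Gaussian fields on $\mathbb R^m$ with
$$
\mathbb Ef_j(y)f_j(y')=L^{-1}\exp\big(-|y-y'|^2/2\rho^2\big).
$$
These fields are analytic, so exact values near one point could be extrapolated to distant points. We prevent this by adding a little noise on a fine grid.

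Let $s=n^{-C_0}$. Consider the $m+1$ tilings of $\mathbb R^m$ by cubes of side $s$, shifted by $\frac{is}{m+1}(1,\dots,1)$ for $i=0,\dots,m$. A given coordinate of a point is closer than $s/(2m+2)$ to a face in at most one tiling. Hence, in some tiling, the point is at least that far from all faces.

Put a smooth product bump inside each cube, equal to one at such points, and divide by the sum of the bumps. This gives a partition of unity $(\psi_c)$. At most $m+1$ of its terms are nonzero near any point, and $\|D^i\psi_c\|\le n^{O(1)}s^{-i}$ for $i\le2$.

For each cube $c$ meeting the ball of radius $3\sqrt m$, take the second-order Taylor polynomial of $f_j$ at the center of $c$. Add independent $\mathrm{normal}(0,s^6)$ noise to its coefficients and call the result $P_{j,c}$. Let $\psi_0$ be a radial cutoff that equals one for $|y|\le2\sqrt m$ and zero for $|y|\ge3\sqrt m$, with $\|D^i\psi_0\|=O(m^{-i/2})$. Define
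$$
h_j=\psi_0\sum_c\psi_cP_{j,c}.
$$
To *read field $j$ at $y$* is to observe the coefficients of $P_{j,c}$ for the cubes whose interiors contain $y$. This determines $h_j$ near $y$.

> **Lemma 6.** With probability at least $0.9$, every coefficient is at most $n$ in absolute value, $|h-f|\le1/n$ on the ball of radius $2\sqrt m$, and $\|D^ih\|\le A\rho^{1-i}$ on $\mathbb R^m$ for $i=0,1,2$.

*Proof.* For $i\le3$, consider the Gaussian process $\sqrt L\rho^i\langle v_0,D^if(y)[v_1,\dots,v_i]\rangle$. Index it by $y/\rho$ in the ball of radius $4\sqrt L$ and by vectors $v_0,\dots,v_i$ in unit balls. The index set has dimension at most $5m$. The process has bounded variance and is $O(1)$-Lipschitz as a map into $L^2$.

Dudley's entropy bound (Vershynin, 2018) shows that its expected supremum is $O(\sqrt{m\log 2L})=O(\sqrt{m\Lambda})$. By Markov's inequality, with probability $0.95$ we have $\|D^if\|=O(\sqrt\Lambda\rho^{1-i})$ on the ball of radius $4\sqrt m$, for all $i\le3$.

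There are $e^{O(n\log n)}$ noise variables, so with probability $1-o(1)$ none exceeds $ns^3$. On both events the coefficients are $O(\sqrt m)$. Taylor's theorem gives $\|D^i(P_{j,c}-f_j)\|\le n^{O(1)}s^{3-i}$ on $c$, for $i\le 2$. Therefore the vector with entries $\sum_c\psi_c(P_{j,c}-f_j)$ has $C^2$ norm at most $n^{O(1)}s$ on the ball of radius $3\sqrt m$. The exponent does not depend on $C_0$, so this is at most $1/n$ for large $C_0$. The product rule, with $\rho\le\sqrt m$, accounts for $\psi_0$. ∎

### 3.2 The Targets

Choose an even $C^2$ function $\phi$ that vanishes on $[-2\tau,2\tau]$ and has $0\le\phi''\le1$, with $\phi''=1$ on $[3\tau,R_0]$ and $\phi''=0$ beyond $2R_0$. Then $|\phi'|\le2R_0$, and $|\phi'(x)-x|\le3\tau$ for $|x|\le R_0$. With the convention $x_0=R_0$, define
$$
F(x)=\beta\sum_{j=1}^k\phi(x_j-x_{j-1})+\beta(1-\omega)\phi(x_k),\qquad x\in\mathbb R^k.
$$
This function satisfies
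$$
F\ge0,\qquad0\preceq\nabla^2F\preceq4\beta I,\qquad|\nabla F|\le4\beta R_0\sqrt k=\frac{\gamma\rho}{2A}.\tag{5}
$$
Let $\mu(y)\propto\exp(-\frac12|y|^2-F(h(y)))$. Under $\mu$, the last field is large with overwhelming probability.

> **Lemma 7.** With probability at least $\frac12$, the conclusions of Lemma 6 hold, $\mu$ is at most $10e^{m/16}$ times the standard normal density, and
> $$\mu(h_k<R_k/2)\le3000\,e^{-LR_k^2/32}+10\,e^{-7m/16}.$$

We call this event *good*.

*Proof.* Let $Y,Y'$ be independent standard normal vectors. Put $Z=\mathbb E_Ye^{-F(f(Y))}$. Its mean over $f$ is $\bar Z=\mathbb Ee^{-F(\xi)}$, where $\xi\sim\mathrm{normal}(0,I/L)$. By Jensen's inequality, (4) and (5),
$$
\bar Z\ge e^{-F(0)-2\beta k/L}\ge e^{-\beta R_0^2}\ge e^{-m/16}.
$$

If $|y-y'|^2\ge m/4$, then $f(y)$ and $f(y')$ have correlation $c\le e^{-L/8}\le n^{-2}$. Gaussian hypercontractivity states that $\mathbb E\,\Phi(f(y))\Phi(f(y'))\le\|\Phi(\xi)\|_{1+c}^2$. For $\Phi=e^{-F}\le1$, the right side is at most $\bar Z^{2/(1+c)}\le\bar Z^2e^{1/n}$. Also $\Pr(|Y-Y'|^2<m/4)\le e^{-m/2}$. Hence $\mathbb EZ^2\le(1+o(1))\bar Z^2$, and $Z\ge\bar Z/2$ with probability $1-o(1)$.

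Next consider the density on $\mathbb R^k$ with potential $\frac L2|x|^2+F(x)$. If $\phi'$ were the identity, the gradient of this potential would vanish at $(R_1,\dots,R_k)$, by the equation for $\omega$. Its true gradient there has norm at most $6\beta\tau\sqrt k$. By strong convexity the mode is within $\beta\tau$ of that point, and the mean is within $\sqrt{k/L}\le1$ of the mode. By (4) and concentration, this density gives mass at most $e^{-LR_k^2/32}$ to $\{x_k<R_k/2+1\}$. Markov's inequality then shows that, with probability $0.99$,
$$
\mathbb E_Y\big[e^{-F(f(Y))}\,\mathbf 1\{f_k(Y)<R_k/2+1\}\big]\le100\,\bar Z\,e^{-LR_k^2/32}.
$$

Finally, we replace $f$ by $h$. On the ball of radius $2\sqrt m$, Lemma 6 and (5) give $|F(h)-F(f)|\le1$. The complement has normal probability at most $e^{-m/2}$. Thus $\mathbb E_Ye^{-F(h(Y))}\ge\bar Z/10$, and both claims follow. ∎

A *labeling* is a Borel function $u:\mathbb R^m\to\{0,1\}$. We smooth it by the method of Lasry and Lions (1986). Consider
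$$
y\mapsto\sup_{y'}\inf_{y''}\Big\{u(y'')+\frac{|y'-y''|^2-2|y-y'|^2}{\Delta^2}\Big\}.
$$
This function takes values in $[0,1]$. Adding $2|y|^2/\Delta^2$ makes it convex, and subtracting the same term makes it concave. Only points with $|y'-y''|\le\Delta$ and $|y-y'|\le\Delta/\sqrt2$ affect its value.

Let $\sigma_u$ be its mollification at radius $\Delta/4$. Then $\|\nabla^2\sigma_u\|\le4/\Delta^2$, and hence $|\nabla\sigma_u|\le3/\Delta$. The value $\sigma_u(y)$ depends only on $u$ within distance $2\Delta$ of $y$, and it equals $b$ if $u\equiv b$ there.

Let $g$ be a smooth step that equals zero below $R_k/4$ and one above $R_k/2$, with $|g^{(i)}|=O(R_k^{-i})$. Our targets are
$$
V_u(w,y)=W_0(w)+\tfrac12|y|^2+F(h(y))+\Gamma(y)\,\big(W_1(w)-W_0(w)\big),\qquad\Gamma=\sigma_u\,g(h_k).\tag{6}
$$

> **Lemma 8.** On the good event, $V_u\in\mathcal P_n(a_--\gamma,\,a_++\gamma+\lambda)$ for every labeling $u$. The potential of $\mu$ obeys the same Hessian bounds.

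*Proof.* Since $R_k\le\rho\le\sqrt m$, Lemma 6 gives $\|D^i\Gamma\|=O((A/R_k)^i)$ for $i=1,2$. By (4), with $C_3$ large, $|\nabla\Gamma|\le1/(4R)$ and $\|\nabla^2\Gamma\|\le1/(4R^2)$.

The $ww$ block of $\nabla^2V_u$ is a convex combination of $\nabla^2W_0$ and $\nabla^2W_1$. The off-diagonal block has norm at most $\gamma/4$, by (2). The $yy$ block is
$$
I+(Dh)^\top\nabla^2F\,Dh+\sum_j\partial_jF\,\nabla^2h_j+(W_1-W_0)\nabla^2\Gamma .
$$
By (5), its second term lies between $0$ and $4\beta A^2I=\lambda I$, and its third has norm at most $\gamma/2$. Its fourth has norm at most $\gamma/4$. This proves the Hessian bounds. Finally, $|\nabla V_u(0)|\le r+2\gamma R+\gamma\rho\le n$. ∎

### 3.3 What the Objective Can See

Fix a labeling $u$, a parameter $\theta$, and a finite set $K\subset\mathbb R^m$ at whose points all fields have been read. We define a *simulated run* of the procedure. In round $i$, call a query $(w,y)$ *near* if $\operatorname{dist}(y,K)\le i\Delta/k$, and *far* otherwise.

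- At a near query, read all fields and answer using $V_u$.
- At a far query, read only fields $1,\dots,i$. With $h_0\equiv R_0$, answer using
$$
W_0(w)+\tfrac12|y|^2+\beta\sum_{j\le i}\phi\big(h_j(y)-h_{j-1}(y)\big).\tag{7}
$$

We extend the procedure arbitrarily, within its limits on queries and rounds, to answers that come from no target. After the run ends, we read all fields at all its queries and add their $y$-parts to $K$.

The run is *surprised* if, for some round $i$, a far query of that round has $|h_j(y)|\ge\tau$ for some $j\ge i$.

For $b\in\{0,1\}$, let $u^b$ be the labeling that equals $u$ within distance $4\Delta$ of $K$, and equals $b$ elsewhere. Here $K$ is the set before the run.

> **Lemma 9.** A simulated run that is not surprised coincides with the true run on each of $V_u$, $V_{u^0}$ and $V_{u^1}$, for the same random seed.

*Proof.* The three smoothed labelings agree within distance $2\Delta$ of $K$, so near queries are answered correctly. At a far query of round $i$, we have $|h_j|<\tau$ in a neighborhood of $y$, for all $j\ge i$. The links $\phi(h_j-h_{j-1})$ with $j>i$ vanish there, as do $\phi(h_k)$ and $g(h_k)$. Each of the three potentials therefore equals (7) in that neighborhood. ∎

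We now combine many runs. Put $J=8B^2$ and $t=128B^5$. A *script* is a sequence $(\theta_1,b_1,\dots,\theta_J,b_J)$ with $\theta_i\in\Theta$ and $b_i\in\{0,1\}$. Starting from $K=\varnothing$ and $u\equiv0$, stage $i$ of the script does the following:

1. Draw $N_i$ uniformly from $\{0,\dots,t^2-1\}$.
2. Perform $N_i$ successive simulated runs at $\theta_i$, with fresh seeds.
3. Replace $u$ by $u^{b_i}$, using the current $K$.

There are at most $Jt^2\le B^{13}$ runs, so $|K|\le B^{14}$. The process halts, discarding the current run, if it reads a coefficient larger than $n$ in absolute value. This never happens on the good event.

Let $S$ be the number of surprised runs. We use the same fields, seeds and $N_i$ for all scripts.

> **Lemma 10.** $\mathbb E\big[\max_{\text{scripts}}S\ \big|\ \text{good}\big]\le J(B+1)+2$.

*Proof.* Fix a script, the seeds and the $N_i$, and do not condition on the good event. The process then reads coordinates of a finite Gaussian vector, choosing each one from the values already read. The conditional law of the other coordinates is given by ordinary Gaussian conditioning.

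Consider a far query $y$ in round $i$ of some run, and a field $j\ge i$. Before this round, field $j$ has been read only within distance $(i-1)\Delta/k$ of $K$. All those points are farther than $\Delta/k$ from $y$.

The centers of the cubes already read are therefore at least $\Delta/(2k)$ from the centers of the cubes containing $y$. So the covariance of $h_j(y)$ with each observed coefficient is at most
$$
n^{O(1)}\exp\Big(-\frac{\Delta^2}{8k^2\rho^2}\Big)=n^{O(1)}B^{-C_2/80000}
$$
in absolute value. There are $B^{O(1)}$ observed coefficients, each at most $n$ in absolute value. Because of the added noise, their covariance matrix is at least $s^6I$. For large $C_2$, the conditional mean of $h_j(y)$ is thus at most $1$ in absolute value. Its conditional variance is at most its unconditional variance, which is at most $1$.

Given everything read before a run, its probability of being surprised is therefore at most
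$$
2kB\,e^{-(\tau-1)^2/2}\le B^{-15}.
$$
Whether it was surprised is determined by the readings at its end. Hence $\mathbb E2^S\le(1+B^{-15})^{B^{13}}\le2$.

There are at most $2^{J(B+1)}$ scripts, and the good event has probability at least $\frac12$. So $\mathbb E[\max2^S\mid\text{good}]\le2^{J(B+1)+2}$. Jensen's inequality completes the proof. ∎

### 3.4 Two Targets with One Solution

*Proof of Theorem 5.* Condition on the good event throughout. Let $O(u)=\min_\theta D(\theta,V_u)$, so that $|O(u)|\le B$.

We choose the script as the process unfolds, with full knowledge of the fields. If stage $i$ starts with the labeling $u_i$, let $\theta_i$ minimize $D(\cdot,V_{u_i})$. After the runs of that stage, let $b_i$ minimize $O(u_i^{b})$. Lemma 10 applies to this choice because it bounds the maximum over all scripts.

Let $\eta_i$ be the probability, over a fresh seed, that one more run at the end of stage $i$ would be surprised. We first show that $\eta_i$ is small on average. Let $\eta_i(l)$ be the same probability after $l$ runs of the stage, imagining that the stage continues that long. These quantities are independent of $N_i$. If $S_i$ counts the surprises in stage $i$, then
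$$
\mathbb E\eta_i=\sum_{l<t^2}t^{-2}\,\mathbb E\eta_i(l),\qquad\mathbb ES_i=\sum_{l<t^2}\Pr(N_i>l)\,\mathbb E\eta_i(l).
$$
For all but the last $t$ values of $l$ we have $\Pr(N_i>l)\ge1/t$. Hence $\mathbb E\eta_i\le(1+\mathbb ES_i)/t$, and Lemma 10 gives
$$
\frac1J\sum_i\mathbb E\eta_i\le\frac{2B}t=\frac1{64B^4}.\tag{8}
$$

By Lemma 9 and the Cauchy-Schwarz inequality, $|D(\theta_i,V_{u_i^b})-O(u_i)|\le2B\sqrt{\eta_i}$. Also $O(u_i^b)\ge O(u_{i+1})$, by the choice of $b_i$. Thus, for both values of $b$,
$$
0\le D(\theta_i,V_{u_i^b})-O(u_i^b)\le\epsilon_i:=O(u_i)-O(u_{i+1})+2B\sqrt{\eta_i}.
$$
The differences telescope. By (8) and Jensen's inequality,
$$
\frac1J\sum_i\mathbb E(\epsilon_i+\eta_i)\le\frac{2B}{8B^2}+\frac{2B}{8B^2}+\frac1{64B^4}<\frac1B .
$$
So some outcome has a stage with $\epsilon_i+\eta_i<1/B$. Take $\theta=\theta_i$ and $p_b\propto\exp(-V_{u_i^b})$. Then $\theta$ is a solution for both targets. By Lemma 9, they give identical answers except with probability $\eta_i<1/B$.

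It remains to prove (3). In the potential of $p_b$, we have $\Gamma=b$ outside the set
$$
E=\{h_k<R_k/2\}\cup\{\operatorname{dist}(\cdot,K)\le6\Delta\}.
$$
A volume bound shows that any ball of radius $6\Delta$ has standard normal probability at most $(0.0036\,e)^{m/2}\le e^{-2m}$. Since $|K|\le B^{14}\le e^m$, Lemma 7 gives $\mu(E)\le3000e^{-LR_k^2/32}+e^{-m/3}$.

By (6), the density of $p_b$ with respect to $\pi_b\otimes\mu$ is proportional to $Q=\exp(-(\Gamma-b)(W_1-W_0))$. By (2),
$$
\mathbb E_{\pi_b\otimes\mu}(Q-1)^2\le e^{2\gamma R^2}\mu(E)\le3000e^{-LR_k^2/64}+e^{-m/4}\le B^{-21}.
$$
Here we used $1\le R^2\le R_k^2\le m/L$ and $m\ge L\ge C_2\Lambda$. Since $\chi^2=\operatorname{Var}Q/(\mathbb EQ)^2$, this proves (3). ∎

**Remark 11.** Suppose that the class lies within $\mathcal P_n(\frac12,n)$. Then $p_b$ and $\pi_b\otimes\mu$ have the same mean, covariance, precision, log generalized variance and entropy, up to $O(n^{-8})$.

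Indeed, (3) bounds the difference between the two expectations of $\varphi$ by $B^{-10}$ times its standard deviation under $\pi_b\otimes\mu$. By the Poincaré inequality, this standard deviation is $O(1)$ for centered unit linear forms and their squares, and $O(n)$ for $\log(\pi_b\otimes\mu)$. The claim follows because both covariances are at least $I/n$ and $\mathrm{KL}\le\chi^2$.

### 3.5 Prescribing the Marginals

When $\lambda=\gamma$ and $k\le\Lambda$, the right side of (1) is at least $\gamma^k\sqrt n\,(2Ck\Lambda)^{-2k-2}$. For large $n$, condition (1) therefore holds whenever
$$
2\le R\le\gamma^k\sqrt n\,\Lambda^{-9k}.\tag{9}
$$

*Proof of Theorem 2.* Let $W_b$ be the potential of $\pi_b$. Replace it by $(1-\epsilon)W_b+\frac\epsilon2|w|^2$, and put $\gamma=\lambda=\epsilon\delta/3$. Both Hessians are now within $\delta-3\gamma$ of $I$.

Next replace $W_1$ by $W_0+\psi(T^{-1}\log|w|)\,(W_1-W_0)$, where $\psi$ is a smooth step equal to one below $1$ and zero above $2$. The new Hessian is a convex combination of the old ones plus a term of norm $O(1/T)$. For large $T$, it is within $\delta-2\gamma$ of $I$.

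By dominated convergence, we can fix $\epsilon$ small and then $T$ large so that these changes move each $\pi_b$ by less than $\varepsilon/2$ in both distances. Now $W_1-W_0$ has compact support, so (2) holds for some $R\ge2$ independent of $n$. For large $n$, the right side of (9) is at least $\sqrt n\,\Lambda^{-10k}\ge n^{1/10}$. Theorem 5 applies with $a_\pm=1\pm(\delta-2\gamma)$. By (3) and the Pinsker and transport inequalities, the remaining distances tend to zero. ∎

*Proof of Theorem 4.* Take $r=1$, $\gamma=\frac14$, $\lambda=\frac\kappa4$, $R=4\kappa$, $a_-=\frac34$ and $a_+=1+\frac\kappa2$. Let $W_0=w^2/2$ and $W_1=W_0+G$. Choose $G\in C^2$ even and nondecreasing in $|w|$, equal to $\kappa w^2/4$ on $[-1,1]$, and constant for $|w|\ge4\kappa$, with $-\frac14\le G''\le\frac\kappa2$ and $|G'|\le\kappa$.

Then (2) holds. The two variances are $1$ and $O(1/\kappa)$, because $G\ge\kappa/4$ outside $[-1,1]$. For small $c$, the right side of (1) is at least
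$$
\frac{\sqrt n\,e^{-4Cc^2\Lambda}}{C\kappa^{3/2}\Lambda}\ge\frac{n^{1/4}}{C\Lambda}\ge4\kappa .
$$
Theorem 5 and Remark 11 give the result. ∎

## 4. Trade-off between Depth and Accuracy

We prove the three parts of Theorem 3 in turn.

### 4.1 Lower Bounds

The assumption $\vartheta\ge1$ gives $k\le\Lambda$ and $\delta\ge n^{-1/2}$. Take
$$
\gamma=\lambda=\frac\delta{\log n},\qquad R=\vartheta\log^2n,\qquad\delta'=\delta-2\gamma,\qquad a_\pm=1\pm\delta'.
$$
Then (9) holds, $R=o(\sqrt n)$, and $\gamma R=\delta\vartheta\log n$.

A common solution must err on one of its two targets by at least half the gap between their statistics. By Theorem 5 and Remark 11, it suffices to exhibit pairs $W_0,W_1$ with a large gap.

*Proof for the mean.* Let $r=1$, $W_0=w^2/2$ and $W_1=W_0-\gamma R^2\sin(w/R)$. These satisfy (2) and the Hessian bounds. Under $\pi_1$, the identity $\mathbb EW_1'=0$ reads $\mathbb Ew=\gamma R\,\mathbb E\cos(w/R)$. It follows that $\mathbb Ew^2\le\gamma^2R^2+2$, and so
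$$
\mathbb Ew\ge\gamma R\Big(1-\frac{\mathbb Ew^2}{2R^2}\Big)\ge\tfrac12\,\delta\vartheta\log n .
$$
The mean under $\pi_0$ is zero. ∎

*Proof for the variance and precision.* Let $r=1$ and $T=\sqrt{\log n}$. Take the two potentials
$$
W_\pm=\tfrac12w^2\pm\delta'T^2\big(1-\cos(w/T)\big).
$$
Their difference is at most $4\delta T^2\le\gamma R^2$, and its derivative is at most $2\delta T\le\gamma R$. Both densities are even.

We use $\mathbb E[wW_\pm']=1$ together with $|Tw\sin(w/T)-w^2|\le w^4/(6T^2)$. This gives $(1\pm\delta')\,\mathbb Ew^2=1+O(\delta/T^2)$. The variances are therefore $(1\pm\delta)^{-1}+o(\delta)$. Under a product distribution, the precision of $w$ is the reciprocal of its variance, namely $1\pm\delta+o(\delta)$. ∎

*Proof for the generalized variance and entropy.* Let $r=\lfloor n/2\rfloor$, and put
$$
\zeta(w)=\sqrt{r+|w|^2}-\sqrt{2r},\qquad W_0=\tfrac12|w|^2,\qquad W_1=W_0-\gamma R^2\sin(\zeta/R).
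$$
We have $|\nabla\zeta|\le1$ and $\|\nabla^2\zeta\|\le r^{-1/2}\le1/R$. So (2) holds, and $\|\nabla^2W_1-I\|\le2\gamma\le\delta'$.

The log-Sobolev and transport inequalities give $\mathrm{KL}(\pi_1\|\pi_0)\le\gamma^2R^2/2$ and $\mathcal W_2(\pi_1,\pi_0)\le\gamma R$. Since $\mathbb E_{\pi_0}\zeta^2\le1$, we obtain $(\mathbb E_{\pi_1}\zeta^2)^{1/2}\le\gamma R+1=o(R)$.

By symmetry, $\pi_1$ has mean zero and covariance $vI$. A direct calculation gives $|w\cdot\nabla\zeta-\sqrt{r/2}|\le2|\zeta|$. The identity $\mathbb E[w\cdot\nabla W_1]=r$ then yields
$$
r(v-1)=\gamma R\;\mathbb E_{\pi_1}\big[\cos(\zeta/R)\,w\cdot\nabla\zeta\big]=(1+o(1))\,\gamma R\sqrt{r/2}.
$$
The gap in log generalized variance is $r\log v$. The gap in entropy is $\frac r2(v-1)-\mathrm{KL}(\pi_1\|\pi_0)$. Both are at least $\gamma R\sqrt r/8$, which is of order $\delta\vartheta\sqrt n\log n$. ∎

### 4.2 Upper Bounds

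For $\nu\in\mathbb R^n$, let $U(x)=V(x)-V(\nu)-\frac12|x-\nu|^2$. Its gradient is $\delta$-Lipschitz. Let $(X_t)_{t\in\mathbb R}$ be the stationary Langevin diffusion for $p$. Variation of constants gives
$$
X_t=\nu+G_t-\int_0^\infty e^{-s}\,\nabla U(X_{t-s})\,ds,\tag{10}
$$
where $G$ is the stationary Ornstein-Uhlenbeck process driven by the same noise, with $G_t\sim\mathrm{normal}(0,I)$. For random vectors, $\|\cdot\|$ denotes the $L^2$ norm.

*Approximate samples.* Put $\epsilon=n^{-7}$, $X^0_t=\nu+G_t$, and
$$
X^{j+1}_t=\nu+G_t-\sum_{0\le i<n^8}\big(e^{-i\epsilon}-e^{-(i+1)\epsilon}\big)\nabla U\big(X^j_{t-i\epsilon}\big).
$$
Both $X_0^k$ and $U(X_0^{k-1})$ can be computed in $k$ rounds with $n^{O(1)}$ queries.

Suppose that $|\nabla V(\nu)|\le n^{-2}$. Then (10) gives $\|X_t-\nu\|\le3\sqrt n$ and $\|\nabla U(X_t)\|\le3\delta\sqrt n+n^{-2}$. By stationarity, $e_j=\|X^j_t-X_t\|$ does not depend on $t$, and $e_0\le\|\nabla U(X_t)\|$.

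The diffusion moves by $O(\sqrt{n\epsilon})=O(n^{-3})$ in time $\epsilon$, and the omitted part of the integral has weight $e^{-n}$. Thus $e_{j+1}\le\delta e_j+O(n^{-3})$, and
$$
e_j\le3\delta^{j+1}\sqrt n+O(n^{-2}).\tag{11}
$$

*Mean and covariance.* The mean of $X^k_0$ is within $e_k$ of the mean of $p$. The standard deviation of every unit linear form is also correct to within $e_k$. If the bound in (11) is below a small absolute constant, it follows that the covariance and its inverse are correct to $O(e_k)$ in operator norm. Otherwise we report $1$ for each variance and precision, which meets the claimed bound.

Now apply Mirsky's inequality for singular values to the operators $v\mapsto\langle v,X-\mathbb EX\rangle$, for $X=X_0$ and $X=X_0^k$. It shows that the square roots of the ordered eigenvalues of the two covariances differ by at most $e_k$ in Euclidean norm. After clipping the estimated eigenvalues to $[\frac12,2]$, the log determinant is correct to $O(\sqrt n\,e_k)$.

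*Entropy.* Let $p^{(\alpha)}\propto\exp(-\frac12|x-\nu|^2-\alpha U)$ for $\alpha\in[0,1]$. Differentiating its log normalizing constant in $\alpha$ gives
$$
\mathcal H(p)=\tfrac n2\log2\pi+\tfrac12\mathbb E_p|x-\nu|^2+\mathbb E_pU-\int_0^1\mathbb E_{p^{(\alpha)}}U\,d\alpha .
$$
We estimate the second term using $X_0^k$, with bias $O(\sqrt n\,e_k)$. We estimate the third by $U(X_0^{k-1})$. Since $|\nabla U(x)|\le\delta|x-\nu|+n^{-2}$, its bias is $O((\delta\sqrt n+n^{-2})\,e_{k-1})$. For the integral, we draw $\alpha$ uniformly and run the same recursion with $\alpha U$ in parallel. By (11), the total bias is $O(\delta^{k+1}n+1/n)$.

*The objective.* Let $T$ be the random vector that contains $X_0^k$, the entropy estimate, and the unbiased covariance estimate formed from two independent copies of $X_0^k$. Let $T'$ be an independent copy of $T$. Take $\theta=(\nu,\hat T)$ and
$$
\ell=|\nabla V(\nu)|^2+\langle\hat T-T,\hat T-T'\rangle,\qquad\text{so that}\qquad D(\theta,V)=|\nabla V(\nu)|^2+|\hat T-\mathbb ET|^2 .
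$$
Let $\Theta$ be a grid of inverse-polynomial mesh in a box of polynomial size. The mode is within $2n$ of the origin, so the grid can be chosen to make $\min_\theta D\le n^{-5}$ for every target. The recursion is a contraction, so the fourth moments of $X^j_t$, and hence $\mathbb E\ell^2$, are polynomially bounded on $\Theta$.

With $B$ a large enough power of $n$, every solution has $|\nabla V(\nu)|\le n^{-2}$ and $|\hat T-\mathbb ET|\le n^{-2}$. Its reports therefore satisfy the bounds in part 2. ∎

### 4.3 Optimality of Factorized Gaussian VI

Let $q=\mathrm{normal}(\nu,\Psi)$ minimize $\mathrm{KL}(q\|p)$ over all means and diagonal covariances, and define $U$ with this $\nu$. Couple $Z=\nu+\Psi^{1/2}G_0$ with $X=X_0$ in (10). The first-order conditions are
$$
\mathbb E\nabla U(Z)=0,\qquad\mathbb E[(Z_i-\nu_i)\,\partial_iV(Z)]=1 .
$$
By Gaussian integration by parts, the second says that $1/\Psi_{ii}=\mathbb E\,\partial_{ii}V(Z)\in[1-\delta,1+\delta]$. This proves the bounds for the variances and precisions.

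The first condition gives $\|\nabla U(Z)\|\le\|\nabla U(Z)-\nabla U(\nu)\|\le\delta\sqrt{2n}$. By (10),
$$
\|X-Z\|\le\delta\sqrt n+\|\nabla U(X)\|\le\delta\sqrt n+\delta\sqrt{2n}+\delta\|X-Z\| .
$$
Hence $\|X-Z\|\le5\delta\sqrt n$ and $\|\nabla U(X)\|\le4\delta\sqrt n$. The error in the mean is
$$
|\mathbb EX-\nu|=\big|\mathbb E[\nabla U(Z)-\nabla U(X)]\big|\le5\delta^2\sqrt n .
$$

For both $x=X$ and $x=Z$, we have $\mathbb E|x-\nu|^2=n-\mathbb E\langle x-\nu,\nabla U(x)\rangle$. The two second moments therefore differ by $O(\delta^2n)$. By the log-Sobolev inequality, both $p$ and $q$ have KL divergence $O(\delta^2n)$ from $\mathrm{normal}(\nu,I)$. Each entropy equals $\frac n2\log2\pi+\frac12\mathbb E|x-\nu|^2$ minus that divergence, so the entropies differ by $O(\delta^2n)$.

Finally, $0\le\frac12\log|2\pi e\Sigma|-\mathcal H(p)\le\mathrm{KL}(p\,\|\,\mathrm{normal}(\nu,I))$. This gives the bound for $\log|\Sigma|$ and completes the proof of Theorem 3. ∎

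## 5. Discussion

For Gaussian targets, the choice of divergence decides which measure of uncertainty a factorized approximation matches. For general well-conditioned targets, the best guarantee is decided by the depth of the objective. This bears on three uses of VI.

- **Bayesian statistics.** No shallow objective guarantees posterior variances, whatever the family. Shallow diagnostics and corrections, such as those based on importance weights (Yao et al., 2018), do not restore a guarantee. Any such procedure can be run alongside the loss, and item 3 of Theorem 2 then shows that it behaves identically on both targets with high probability.
- **Pre-conditioning.** The reverse KL divergence matches the marginal precisions of a Gaussian target exactly. Theorem 3 shows that no one-round objective extends this property to $\mathcal P_n(\delta)$, even when $\delta$ is as small as $n^{-0.49}$.
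- **Information theory.** If a usable objective is one that fits Definition 1, then none of bounded depth matches the entropy on $\mathcal P_n(\delta)$ for fixed $\delta$. The objective of Section 4.2 attains the best possible error at each fixed depth, up to logarithmic factors. Its error vanishes at depth $O(\log n)$. It is not a divergence, but the lower bounds apply to divergences and to other objectives alike.

These are worst-case results, and the hard targets are built after the objective is fixed. They do not constrain methods that exploit the structure of a particular model. They also do not cover objectives drawn at random after the target is fixed, or min-max objectives with a separately optimized critic.

Two quantitative questions remain open. For fixed $\delta$, our bounds on the required depth differ by a factor of $\log\log n$. For large $\kappa$, we do not know whether the exponent $\frac14$ in Theorem 4 can be increased.

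## References

- N. Anari, S. Chewi and T.-D. Vuong. Fast parallel sampling under isoperimetry. *COLT*, 2024.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- K.-M. Chung, S. Guo, Q. Liu and L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.
- S. Coretti, Y. Dodis, S. Guo and J. Steinberger. Random oracles and non-uniformity. *EUROCRYPT*, 2018.
- A. K. Dhaka, A. Catalina, M. Welandawe, M. R. Andersen, J. Huggins and A. Vehtari. Challenges and opportunities in high-dimensional variational inference. *NeurIPS*, 2021.
- E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.
- T. Geffner and J. Domke. On the difficulty of unbiased alpha divergence minimization. *ICML*, 2021a.
- T. Geffner and J. Domke. Empirical evaluation of biased methods for alpha divergence minimization. arXiv:2105.06587, 2021b.
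- T. Gur and R. Rothblum. Non-interactive proofs of proximity. *Computational Complexity*, 27, 2018.
- J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55, 1986.
- C. C. Margossian, L. Pillaud-Vivien and L. K. Saul. Variational inference for uncertainty quantification: an analysis of trade-offs. *JMLR*, 26, 2025. arXiv:2403.13748.
- C. C. Margossian, I. E. Rankin and L. K. Saul. Generalized guarantees for variational inference in the presence of even and elliptical symmetry. arXiv:2511.01064, 2025.
- D. Marks, D. Paccagnan and M. van der Wilk. Symmetry guarantees statistic recovery in variational inference. arXiv:2604.18310, 2026.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.
- J. R. Park, U. Jang and Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.
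- R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.
- D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- Y. Yao, A. Vehtari, D. Simpson and A. Gelman. Yes, but did it work?: Evaluating variational inference. *ICML*, 2018.
- H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
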